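# Maximum FACTS Flow under Preventive N−1 Security Is ∃ℝ-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lehmann, Grastien and Van Hentenryck proved that maximizing the load served by a Linear DC network with FACTS devices is NP-complete, and left open the effect of the N−1 requirement. We classify the exact problem under preventive N−1 security, where one dispatch and one setting of the devices must respect all capacities after any single line failure. This problem is complete for the existential theory of the reals, and its optimal settings can require algebraic numbers of arbitrarily high degree. With only one device it is already NP-complete. These results hold for planar networks of maximum degree 3 and treewidth at most 3, for every fixed tuning range, with parameters written in binary. On cacti, where the original problem is NP-complete, the secure problem is polynomial.

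## 1 Introduction

A transmission network has to keep working when one of its lines fails. Under the *preventive N−1 criterion*, the operator chooses an operating point in advance so that no single failure overloads a remaining line. FACTS devices widen this choice, because they allow the susceptance of a line to be tuned within an interval.

Lehmann, Grastien and Van Hentenryck [7] showed that, without failures, maximizing the load served with such devices is strongly NP-complete, and NP-complete on cacti. The difficulty is purely discrete. Once the direction of flow through each device is fixed, a linear program remains, as observed by Lehmann, Bent and Pan [5]. So an instance with $k$ devices is solved by $2^k$ linear programs, and it always has a rational optimum. The companion problem of line switching is studied further in [2, 4, 6].

The conclusion of [7] asks how the N−1 requirement interacts with the optimization. Contingencies are included in computational models for switching [3] and for FACTS investment [13], but we know of no complexity classification of the secure FACTS problem.

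We show that security raises the lower bound of [7] from NP to $\exists\mathbb R$, the class of problems reducible to solving polynomial systems over the reals, and that this bound is tight. Hence the secure problem has no polynomial-time reduction to mixed-integer linear programming unless $\mathrm{NP}=\exists\mathbb R$. Section 2 defines the problem. Section 3 proves $\exists\mathbb R$-completeness and shows that optimal settings can be forced to involve any real algebraic number. Section 4 shows that cacti become easy, whereas a single device makes the problem NP-complete. The hard networks are planar, with maximum degree 3 and treewidth at most 3. They have many generators, and their parameters span an exponential range, so our lower bounds concern exact optimization only. The constructions are in the main text and their verification is in the appendix.

Several ingredients are borrowed. As in [7], we control gadgets by demanding maximal generation. The source problem, and the idea of obtaining squares from inversions, are due to Abrahamsen, Adamaszek and Miltzow [1]. Pairing a convex with a concave inequality is studied in general in [9]. The one-device reduction adapts an idea of Pardalos and Vavasis [10] and Matsui [8]. We also use the Wheatstone bridge and standard line outage formulas (see [12]). The main new idea is to use failures as wiring: on a ladder with one extra line, we prescribe which distant failure is the worst one for each rung.

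## 2 Problem Definition

### 2.1 Network Model

We use the model of [7].

**Definition 1.** A *network* $\mathcal N$ is a simple connected graph with disjoint sets of *generators* and *loads*. Each edge has a positive rational *capacity* and a closed interval of susceptances with positive rational endpoints. It is a *FACTS edge* if this interval is not a point.

The *reactance* of an edge is the inverse of its susceptance. *Effective reactance* is defined like effective resistance.

**Definition 2.** Let $0<\varepsilon<1$. A network is *$\varepsilon$-narrow* if it is planar and bridgeless, has maximum degree 3 and treewidth at most 3, and every FACTS edge has an interval of the form $[(1-\varepsilon)c,(1+\varepsilon)c]$.

Throughout, $\varepsilon$ is an arbitrary fixed rational in $(0,1)$.

### 2.2 Power Flow Equations

A *dispatch* gives each generator a nonnegative generation and each load a nonnegative consumption. A *configuration* is a dispatch together with a susceptance $S(e)$ from the interval of each edge $e$.

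A *power flow* is given by phase angles $\Theta$. The edge $e=\{a,b\}$ carries $S(e)(\Theta(a)-\Theta(b))$ from $a$ to $b$, and the net outflow of each node equals its generation minus its consumption. We use two standard facts.

**(F1)** For fixed susceptances, a power flow exists if and only if every component is balanced. The edge flows are then unique and linear in the net injections. They are acyclic, so no edge carries more than the total generation.

**(F2)** Suppose a non-bridge edge $e$ carries $f$ from $a$ to $b$. Removing $e$ adds to the other edges the power flow that sends $f$ from $a$ to $b$ in $\mathcal N-e$. In particular, no flow changes by more than $|f|$.

### 2.3 Reconfiguration Problem

**Definition 3.** A *scenario* is the intact network or the network with one edge removed. An edge is *safe* if its flow is within its capacity in every scenario. A configuration is *secure* if it has a power flow in every scenario and all edges are safe. The *secure FACTS flow* $\mathrm{SFF}(\mathcal N)$ is the largest total generation of a secure configuration. The *SFF problem* asks whether $\mathrm{SFF}(\mathcal N)\ge T$ for a given rational $T$.

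The maximum exists by compactness. Failures of bridges are often exempted in practice. This does not affect our lower bounds, since narrow networks have no bridges.

**Example.** Take a triangle with a generator $g$ and a load $l$. The edge $\{g,l\}$ has capacity 3 and interval $[1,2]$. The other edges have capacity and susceptance 1. The setting $3/2$ delivers 4 units in the intact network, but the failure of $\{g,l\}$ limits the SFF to 1.

## 3 General Complexity

With separate phase angles for each scenario, security is a polynomial-size system of quadratic equations and inequalities. This gives the upper bound.

**Lemma 1.** The SFF problem is in $\exists\mathbb R$.

For the lower bound we need gadgets whose behavior is independent of failures elsewhere. We place them inside balanced Wheatstone bridges (Figure 1).

```
        p                  u_1 --- u_2 -- ... -- u_m
      / | \               / |       |             | \
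     a core b            s  |       |             |  t
      \ | /               \ |       |             | /
        q                  w_1 --- w_2 -- ... -- w_m
```
*Fig. 1. A diamond, and the frame. The frame also has the edge $\{s,t\}$.*

**Definition 4 (diamond).** A *diamond* in a bridgeless network has *poles* $a,b$, four *arms* $ap,aq,pb,qb$ of reactance 1, and a connected *core* containing $p$ and $q$. The core has no generator and meets the rest of the network only through the arms. We assume that the poles remain connected when the arms and core are removed, with effective reactance $R$, and we put
$$\beta=\frac{R+1}{R+2}\in\left(\tfrac12,1\right).$$
We write $L$ for the consumption of the core, and $F$ for the flow from $a$ into the arms in the intact network.

**Lemma 2.** In a given scenario, let $L/2+\iota$ and $L/2-\iota$ enter the core at $p$ and $q$.

1. If no arm has failed and $f$ flows from $a$ into the arms, then $\Theta(a)-\Theta(b)=f-L/2$. Moreover, no core edge carries more than $L$.
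2. If an arm has failed, then $\Theta(p)-\Theta(q)=U-(1+\beta)\iota$. For the arms $ap,aq,pb,qb$, the value of $U$ is $-\beta F,\ \beta F,\ \beta(F-L),\ -\beta(F-L)$ respectively.

By part 1, an intact diamond acts as a line of reactance 1 with the load $L$ at its midpoint, whatever the susceptances in its core. We use two kinds of core.

**Definition 5 (meter).** A *meter with limit $M$* is a diamond without loads whose core is the single edge $pq$, with reactance 1 and capacity $\beta M/(2+\beta)$.

**Lemma 3.** The core edge of a meter is safe if and only if $|F|\le M$.

**Definition 6 (product network).** Let $\lambda>0$ and $\Lambda\ge8$. A *product network* is a diamond whose core has three further nodes $p',q',\ell$. Its only load is $\ell$. It has type $\ge$ or type $\le$, and the following edges.

| edge | reactance | capacity, type $\ge$ | capacity, type $\le$ |
|---|---|---|---|
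| $pp'$ | $\Lambda/8-(1+\beta)/2$ | | |
| $p'q'$ | $\Lambda/x$, with $x\in[1-\varepsilon,1+\varepsilon]$ | $5\lambda$ | |
| $p'\ell$ | $\Lambda/2$ | | $7\lambda$ |
| $\ell q'$ | $\Lambda/2$ | $6\lambda$ | |
| $q'q$ | $7\Lambda/8-(1+\beta)/2$ | | $10\lambda$ |

Thus $p'q'$ is a FACTS edge. The unlisted capacities will be too large to matter.

Define two invertible affine maps, both of which send $(15,12)$ to $(1,1)$:
$$\varphi_\ge(P,Q)=\Big(\frac{P+15}{30},\frac{Q-4P+96}{48}\Big),\qquad
\varphi_\le(P,Q)=\Big(\frac{10P-5Q-72}{18},\frac{5P+10Q-39}{156}\Big).$$

**Lemma 4.** There is a rational $\mu\in(0,1/2]$, depending only on $\varepsilon$, with the following property. In a product network of type $\bowtie\ \in\{\ge,\le\}$, put
$$P=\frac1\lambda\Big(\frac{\beta F}{\Lambda}+\frac{3L}8\Big),\qquad Q=\frac1\lambda\Big(\frac{\beta F}{\Lambda}-\frac{3L}8\Big),\qquad(\alpha,\alpha')=\varphi_{\bowtie}(P,Q).$$
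Suppose $\alpha,\alpha'\in[1-\mu,1+\mu]$. Then $P>Q>0$, and some setting $x$ makes both edges with listed capacities safe if and only if $\alpha\alpha'\bowtie1$.

We fix this $\mu$ and describe the systems that we encode.

**Definition 7.** A *product system* has real variables with rational lower and upper bounds, rational linear equations and weak inequalities, and *product constraints* $XX'\ge1$ or $XX'\le1$. The bounds of variables in product constraints lie in $[1-\mu,1+\mu]$.

**Definition 8.** A *clause system* has variables $X_j\in[X_j^-,X_j^+]$ for $1\le j\le n$, with rational bounds and distinct positive integer *addresses* $\sigma_j$. A *clause* is a triple $(i,j,h)$ with $5\sigma_j=4\sigma_i+\sigma_h$. Its *defect* is $\Delta=5X_j-4X_i-X_h$. A *linear clause* requires $\Delta=0$. A *product clause* of type $\bowtie$ requires $\alpha\alpha'\bowtie1$, where
$$(\alpha,\alpha')=\varphi_{\bowtie}\Big(\frac{X_j+3\Delta}8,\frac{X_j-3\Delta}8\Big).$$
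The bounds and linear clauses must imply $\alpha,\alpha'\in[1-\mu,1+\mu]$ for every product clause.

**Lemma 5.** A product system can be turned in polynomial time into a clause system with one product clause per product constraint, whose solution set projects onto the original solution set.

**Theorem 1.** Given a product system, one can compute in polynomial time a rational $T$ and an $\varepsilon$-narrow network $\mathcal N$, with one FACTS edge per product constraint, such that:

1. $\mathrm{SFF}(\mathcal N)\le T$, with equality if and only if the system is solvable;
2. every secure configuration generating $T$ yields a solution whose coordinates are affine functions, with rational coefficients, of its flows in the intact network.

*Proof.* By Lemma 5 we may start from a clause system.

*The frame.* The frame is a ladder with rungs $u_kw_k$ of reactance 4, for $1\le k\le m$. Rung $j\le n$ is the *variable rung* of $X_j$. After these, each clause $(i,j,h)$ has three consecutive *clause rungs* $k-1,k,k+1$, and we put $\pi(k-1)=i$, $\pi(k)=j$ and $\pi(k+1)=h$. Rung $k$ is the *middle* rung of the clause and the other two are *outer* rungs.

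Let $u_0=w_0=s$ and $u_{m+1}=w_{m+1}=t$. The edge $st$ has reactance 1. For $0\le k\le m$, the edges $u_ku_{k+1}$ and $w_kw_{k+1}$ have reactances
$$r_k=\tau_k+\eta_k,\qquad \rho_k=\tau_k-\eta_k,$$
where $\tau_0=\tau_m=2$ and all other $\tau_k$ equal 1.

The small asymmetries $\eta_k$ store the addresses. Let $\sigma=\max_j\sigma_j$ and $d=2^{-2m-3}\sigma^{-2}$. Put $D_0=D_{m+1}=0$ and
$$D_j=d\,2^j\sigma_j\quad(1\le j\le n),\qquad D_k=-d\,2^{-k}\sigma_{\pi(k)}\quad(n<k\le m),$$
$$y_k=-\tfrac14(D_1+\dots+D_k),\qquad \eta_k=D_k-D_{k+1}-2\tau_ky_k.$$

Flows on rung $k$ are counted downward, from $u_k$ to $w_k$. For $j\le n$ and $k\ne j$, let $H_{jk}$ be the flow on rung $k$ when one unit is sent from $u_j$ to $w_j$ in the frame without rung $j$. The appendix shows that $H_{jk}>0$ and computes positive rationals $A_j,W_j$ such that:

- **(P1)** $|\eta_k|\le1/4$ for all $k$, and $\eta_{k-1}=\eta_k$ for every middle rung $k$.
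- **(P2)** If $\pi(k)=j$, then $H_{jk}=2^{-k}W_j$, and $A_iH_{ik}<A_jH_{jk}$ for all $i\le n$ with $i\ne j$.
- **(P3)** $A_iH_{ij}<A_j$ for all distinct $i,j\le n$.

Property (P2) is the wiring. When the variable rungs carry flows of sizes $A_1,\dots,A_n$, the failure that most affects rung $k$ is that of rung $\pi(k)$.

*The network.* Let $\delta>0$ be a small rational, fixed in the appendix. We replace each rung by a chain of *series edges* and diamonds with total reactance 4. By Lemma 2, the number $\beta$ of each diamond is then determined by the frame alone.

- Variable rung $j$ becomes, from top to bottom: edge, meter, edge, generator $g_j$, edge, meter, edge. The four edges have reactance $1/2$, and the two at $g_j$ have capacity $2A_j$. The upper meter has limit $A_j+\delta X_j^+/W_j$. The lower meter has limit $A_j-\delta X_j^-/W_j$.
- The middle rung $k$ of a product clause becomes: edge, product network, edge. Both edges have reactance $3/2$. The product network has the type of the clause, has the pole $a$ on top, and uses
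$$\lambda=\frac{2^{1-k}\delta}{4+\rho_k},\qquad\Lambda=4\beta(4+\rho_k)>8.$$
- Every other clause rung remains a single edge.

The edge of clause rung $k$ at $u_k$ is its *receiver*. It has capacity $C_k=A_jH_{jk}$, where $j=\pi(k)$. All capacities not yet specified equal
$$T=2(A_1+\dots+A_n).$$
The generators are the nodes $g_j$. The loads are the nodes $\ell$ and all frame nodes except the ends of middle rungs. The appendix verifies both claims. ∎

**Theorem 2.** The SFF problem is $\exists\mathbb R$-complete, even for $\varepsilon$-narrow networks.

*Proof.* We reduce from ETR-INV, which is $\exists\mathbb R$-complete [1, Theorem 7]. It asks whether a system of equations of the forms $X=1$, $X+Y=Z$ and $XY=1$ has a solution with all variables in $[1/2,2]$.

A product system can square any linear form $z$ with $|z|\le\mu/2$. Indeed, the equations
$$(1+z)V_1=1,\qquad(1-z)V_2=1,\qquad\tfrac12(V_1+V_2)\,V_3=1$$
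have a unique solution, in which $V_3=1-z^2$. All six factors lie in $[1-\mu,1+\mu]$. We introduce a variable for each factor and write each equation as two product constraints.

Squaring $z=\mu(X\pm Y)/8$ and using $4XY=(X+Y)^2-(X-Y)^2$ expresses the product of any two variables in $[-2,2]$. So ETR-INV reduces to product systems. Theorem 1 and Lemma 1 complete the proof. ∎

**Theorem 3.** For every real algebraic number $\vartheta$ there is an $\varepsilon$-narrow network such that, in every optimal secure configuration, the FACTS settings generate a field containing $\vartheta$.

*Proof.* After scaling by a nonzero rational, assume $|\vartheta|<1$. Bound a variable $X$ by a rational subinterval of $[-1,1]$ in which $\vartheta$ is the only root of its minimal polynomial. Form the powers of $X$ as in Theorem 2, and impose the minimal polynomial as a linear equation in them. Apply Theorem 1.

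Let $\mathbb K$ be the field generated by the settings of an optimal configuration. For these settings, the secure dispatches form a polytope defined over $\mathbb K$. An optimal vertex generates $T$, and its flows lie in $\mathbb K$. Part 2 of Theorem 1 gives $\vartheta\in\mathbb K$. ∎

In particular, optimal settings cannot always be written with radicals.

## 4 Beyond Cacti

We now restrict the structure further, and then the number of devices. A *cactus* is a connected graph in which each edge lies on at most one cycle. Without security, the FACTS problem is NP-complete on cacti [7]. Security removes this hardness.

**Lemma 6.** On cacti, the SFF does not depend on the susceptances and can be computed in polynomial time.

*Proof.* A bridge must carry no flow, which is a linear condition on the dispatch. Orient a cycle $e_1,\dots,e_r$ consistently. Any two of its edges form a cut, so the flow on $e_i$ minus the flow on $e_j$ is a linear form $f_{ij}$ in the dispatch. This form is independent of the susceptances and of the scenario.

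When $e_j$ fails, $e_i$ carries $f_{ij}$. When the cycle is intact, its angle differences sum to zero, so $e_i$ carries the average of $f_{i1},\dots,f_{ir}$ with weights $1/S(e_j)$. Hence $e_i$ is safe if and only if all $|f_{ij}|$ are within its capacity. This is a linear program. ∎

Without security, one device costs two linear programs on any network [5]. With security, it is already enough for hardness.

**Theorem 4.** For every fixed $k\ge1$, the SFF problem with at most $k$ FACTS edges is NP-complete, even for $\varepsilon$-narrow networks.

*Proof.* We reduce from *subset sum*: given integers $m_1,\dots,m_n$ and $w$, decide whether $\sum_i m_ib_i=w$ for some $b\in\{0,1\}^n$.

Let $\zeta=\mu/6$. Take variables $b_i,t_i,z_i,t_0,K\in[0,3]$ for $1\le i\le n$, together with $\omega\in[2,3]$ and $\alpha,\alpha'\in[1-\mu,1+\mu]$. Impose
$$b_i\le\omega,\qquad 4t_{i-1}=3b_i+t_i,\qquad t_n=0,\qquad \sum_i m_ib_i=w\omega,$$
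$$z_i\le b_i+t_i,\qquad z_i\le2\omega-b_i-t_i,\qquad K=t_0-3\sum_i16^{-i}z_i,$$
$$\omega=2+\zeta^2K,\qquad\alpha=1+\zeta^2K+\zeta t_0,\qquad\alpha'=1+\zeta^2K-\zeta t_0,\qquad\alpha\alpha'\le1.$$
There is one product constraint, so Theorem 1 gives a network with one FACTS edge. The appendix shows that this system is solvable exactly when the subset sum instance is, and proves membership in NP. ∎

## 5 Conclusion

Preventive N−1 security changes the complexity of the FACTS problem in both directions. Cacti become easy. On planar networks of degree 3 and treewidth 3, the exact problem is NP-complete with one device and $\exists\mathbb R$-complete with arbitrarily many.

The case of treewidth 2 remains open. We also do not know whether $\exists\mathbb R$-hardness persists with one generator and one load, or with polynomially bounded integer parameters.

## A Proofs

### Proof of Lemma 2

*Part 1.* Let $\bar\Theta=(\Theta(a)+\Theta(b))/2$. Conservation at $p$ and $q$ gives
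$$\bar\Theta-\Theta(p)=\tfrac12(L/2+\iota),\qquad\bar\Theta-\Theta(q)=\tfrac12(L/2-\iota).$$
Hence $f=2\Theta(a)-\Theta(p)-\Theta(q)=\Theta(a)-\Theta(b)+L/2$. The two equations also describe a power flow in which a single node of angle $\bar\Theta$ generates $L$ and feeds the core through two edges of reactance $1/2$. By (F1), no core edge carries more than $L$.

*Part 2.* Delete the core edges and let $p$ and $q$ consume $L/2$ each. By part 1, the flows outside the diamond are unchanged. By symmetry $\Theta(p)=\Theta(q)$, the arms at $a$ carry $F/2$, and the arms at $b$ carry $(F-L)/2$.

Now remove $ap$. By (F2), an additional $F/2$ travels from $a$ to $p$. All of it uses $bp$, and a fraction $R/(R+2)$ of it uses $qb$. Therefore
$$\Theta(q)-\Theta(p)=\frac F2\Big(1+\frac R{R+2}\Big)=\beta F.$$
The other arms are symmetric and give the stated values of $U$.

It remains to send $\iota$ from $q$ to $p$. With the core edges and one arm removed, their effective reactance is $1+(R+1)/(R+2)=1+\beta$. Superposition proves the claim. ∎

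### Proof of Lemma 3

Here $L=0$, so the core carries no flow unless an arm fails. In that case $\iota=\Theta(p)-\Theta(q)$, and Lemma 2 gives $|\iota|=\beta|F|/(2+\beta)$. ∎

### Proof of Lemma 4

By scaling, assume $\lambda=1$. Then $L=4(P-Q)/3$ and $F=\Lambda(P+Q)/(2\beta)$. For small $\mu$, the pair $(P,Q)$ is close enough to $(15,12)$ that $P>Q>0$ and $0<L<5$. Also $F\ge4(P+Q)>L$. By Lemma 2, $F$ does not depend on $x$, and only arm failures can violate a listed capacity.

Suppose an arm has failed, and write $\Theta(p')-\Theta(q')=\Lambda\nu$. The edges $pp',\ p'q',\ p'\ell,\ \ell q',\ q'q$ carry
$$\iota+L/2,\qquad x\nu,\qquad\nu+L/2,\qquad\nu-L/2,\qquad\iota-L/2,$$
and conservation at $p'$ gives $\iota=(1+x)\nu$. Summing the angle differences along $p,p',q',q$ yields
$$\Theta(p)-\Theta(q)=(\Lambda-1-\beta)\iota+\Lambda\nu-3\Lambda L/8.$$
Comparing with Lemma 2, we obtain
$$\nu=zY,\qquad\iota=(1-z)Y,\qquad\text{where } z=\frac1{2+x},\quad Y=\frac U\Lambda+\frac{3L}8.$$

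Over the four arms, the largest value of $Y$ is $P$ and the smallest is $-Q$. Since $0<P-Q<L$, the largest absolute flows on $p'q',\ \ell q',\ p'\ell,\ q'q$ under arm failures are
$$(1-2z)P,\qquad zQ+L/2,\qquad zP+L/2,\qquad(1-z)Q+L/2.$$
The edges with listed capacities are therefore safe if and only if
$$\frac{P-5}{2P}\le z\le\frac{6-L/2}{Q}\quad(\text{type}\ge),\qquad
1-\frac{10-L/2}{Q}\le z\le\frac{7-L/2}{P}\quad(\text{type}\le).$$

At $(15,12)$ all four endpoints equal $1/3$, which is interior to the range of $z$. Choose $\mu$ so small that the endpoints stay in that range. A suitable $x$ then exists exactly when the left endpoint is at most the right one. Substituting $L=4(P-Q)/3$, the two conditions become
$$PQ+15Q-4P^2+36P\ge0,\qquad 2P^2+3PQ-2Q^2-30P-21Q\le0.$$
Equivalently,
$$(P+15)(Q-4P+96)\ge30\cdot48,\qquad(10P-5Q-72)(5P+10Q-39)\le18\cdot156.$$
These say $\alpha\alpha'\ge1$ and $\alpha\alpha'\le1$. ∎

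### Proof of Lemma 5

Every variable introduced below is forced by linear equations to be an affine function of the original variables. So we can give it bounds that exclude no solution. Constants are variables with equal bounds.

For each constraint $XX'\bowtie1$, let $(P,Q)=\varphi_{\bowtie}^{-1}(X,X')$. Introduce variables by the linear equations
$$X_i=0,\qquad X_j=4(P+Q),\qquad X_h=5X_j-4(P-Q)/3.$$
Replace the constraint by the product clause $(i,j,h)$. These equations force $(\alpha,\alpha')=(X,X')$, as Definition 8 requires.

Slack variables remove the linear inequalities. After clearing denominators, repeated doubling and addition turn all linear equations into polynomially many equations $X+Y=Z$. Let $O$ be the constant 0. Replace each such equation, using fresh variables $X',V,V'$, by the four linear clauses
$$5V'=4X'+O,\qquad5V'=4O+X,\qquad5V=4X'+Y,\qquad5V=4O+Z.$$

It remains to assign addresses. Number the present variables $1,2,\dots$ and treat the present clauses one at a time. Replace the three entries of the clause by fresh copies with addresses $c,c+1,c+5$, where $c$ is the least integer above all addresses so far.

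Tie each copy $X'$ to its original $X$ by the clauses $5V=4O+X$ and $5V=4O'+X'$. Here $V$ is fresh, and $O,O'$ are fresh zero constants. Give $V$ the least integer address above all addresses so far, and put
$$\sigma_O=\sigma_V+\tfrac14(\sigma_V-\sigma_X),\qquad\sigma_{O'}=\sigma_V+\tfrac14(\sigma_V-\sigma_{X'}).$$
These addresses are new and distinct, and all clauses satisfy the address equation. Each step increases the largest address by at most a constant factor, so the bit lengths are polynomial. Multiplying all addresses by 4 makes them integers. ∎

### Proof of Theorem 1

Write $v_k=\Theta(u_k)-\Theta(w_k)$.

**Structure.** The network is planar and bridgeless, and has maximum degree 3. The frame has a path decomposition with bags $\{s,u_k,w_k,u_{k+1}\}$ and $\{s,w_k,u_{k+1},w_{k+1}\}$. We obtain $\mathcal N$ from it by subdividing edges, replacing edges by diamonds with a one-edge core (add a bag $\{a,b,p,q\}$), and adding the nodes $\ell$ (add a bag $\{p',q',\ell\}$). None of these steps raises the treewidth above 3.

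**Property (P1).** We have $|D_k|\le2^{-m-3}$, so $|\eta_k|\le(m+2)2^{-m-3}\le1/4$. If $k$ is the middle rung of $(i,j,h)$, then
$$\eta_{k-1}-\eta_k=D_{k-1}+D_{k+1}-\tfrac52D_k=-d\,2^{-k-1}(4\sigma_i+\sigma_h-5\sigma_j)=0.$$

**Properties (P2) and (P3).** We first exhibit two power flows in the frame without the edge $st$. In each case it suffices to check conservation and that the angle differences around each face sum to zero.

- *One unit from $u_j$ to $w_j$.* Here $v_k=\frac43\,2^{-|j-k|}$ for $1\le k\le m$. The edge $u_ku_{k+1}$ carries $v_k/4$ if $k\ge j$, and $-v_{k+1}/4$ if $k<j$. The edge $w_kw_{k+1}$ carries the opposite amount. The face conditions involve only $r_k+\rho_k=2\tau_k$.
- *One unit from $s$ to $t$.* Here $v_k=D_k$, and the edges $u_ku_{k+1}$ and $w_kw_{k+1}$ carry $\frac12+y_k$ and $\frac12-y_k$. Conservation is the definition of $y_k$. The face condition $D_k-D_{k+1}=\eta_k+2\tau_ky_k$ is the definition of $\eta_k$.

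Let $R_0$ be the effective reactance between $s$ and $t$ in this graph. By symmetry of the Laplacian, the first flow has $\Theta(s)-\Theta(t)=D_j$. When the edge $st$ is restored, it therefore carries $D_j/(1+R_0)$. So in the full frame, one unit from $u_j$ to $w_j$ produces $v_k=Z_{jk}$, where
$$Z_{jk}=\tfrac43\,2^{-|j-k|}-\frac{D_jD_k}{1+R_0}>0.$$
Of this unit, $1-Z_{jj}/4$ avoids rung $j$. Hence $H_{jk}=Z_{jk}/(4-Z_{jj})>0$.

Define
$$\kappa=\frac{3d^2}{4(1+R_0)}<\sigma^{-3},\qquad K_j=\frac{\frac43\,2^j}{4-Z_{jj}}\le2^{j-1},$$
$$A_j=\frac1{K_j(1+\kappa\sigma_j^2/2)},\qquad W_j=K_j(1+\kappa\sigma_j^2).$$
Let $\pi(k)=j$ and $i\le n$. Then $H_{ik}=2^{-k}K_i(1+\kappa\sigma_i\sigma_j)$, so $H_{jk}=2^{-k}W_j$. For $i\ne j$, the difference $A_jH_{jk}-A_iH_{ik}$ has the sign of
$$(1+\kappa\sigma_j^2)\big(1+\tfrac\kappa2\sigma_i^2\big)-(1+\kappa\sigma_i\sigma_j)\big(1+\tfrac\kappa2\sigma_j^2\big)
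=\tfrac\kappa2(\sigma_i-\sigma_j)(\sigma_i-\sigma_j+\kappa\sigma_i\sigma_j^2).$$
This is positive because $|\sigma_i-\sigma_j|\ge1>\kappa\sigma_i\sigma_j^2$. This proves (P2).

For distinct $i,j\le n$ we have $Z_{ij}\le\frac43\,2^{-|i-j|}$, so $A_iH_{ij}\le2^{-i-|i-j|}\le2^{-j}$. On the other hand, $A_j\ge\frac23\,2^{1-j}>2^{-j}$. This proves (P3).

By (F2) and Lemma 2, the numbers $H_{jk}$ describe failures in $\mathcal N$ for all FACTS settings:

> $(*)$ If a series edge of variable rung $j$ carries $f$ downward and fails, then the flow on each series edge of rung $k\ne j$ increases by $fH_{jk}$.

**From a configuration to a solution.** If one edge at $g_j$ fails, the other carries its whole generation. So $g_j$ generates at most $2A_j$, and $\mathrm{SFF}(\mathcal N)\le T$.

Suppose a secure configuration generates $T$. In the intact network, $g_j$ then sends $A_j+\xi_j$ upward and $A_j-\xi_j$ downward, for some $\xi_j$. Define
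$$X_j=W_j\xi_j/\delta.\tag{1}$$
By Lemma 3, the two meters give $X_j^-\le X_j\le X_j^+$.

Let $F_k$ be the flow on receiver $k$ in the intact network, and let $j=\pi(k)$. By $(*)$, failures of series edges above and below $g_j$ change this flow to
$$(F_k-\xi_jH_{jk})-C_k\qquad\text{and}\qquad(F_k-\xi_jH_{jk})+C_k.\tag{2}$$
Both values lie in $[-C_k,C_k]$. Therefore
$$F_k=\xi_jH_{jk}=2^{-k}\delta X_{\pi(k)}.\tag{3}$$

Now let $k$ be the middle rung of a clause $(i,j,h)$. Let $L_k$ be the consumption inside it, which is 0 for a linear clause. By Lemma 2, $v_k=4F_k-2L_k$, while $v_{k\pm1}=4F_{k\pm1}$. The nodes $u_k,w_k$ neither generate nor consume. By (P1), conservation at these nodes reads
$$\begin{aligned}\Theta(u_{k-1})+\Theta(u_{k+1})-2\Theta(u_k)&=r_kF_k,\\ \Theta(w_{k-1})+\Theta(w_{k+1})-2\Theta(w_k)&=-\rho_k(F_k-L_k).\end{aligned}\tag{4}$$
Since $r_k+\rho_k=2$, the difference of these equations is equivalent to
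$$(4+\rho_k)L_k=10F_k-4F_{k-1}-4F_{k+1}=2^{1-k}\delta\Delta.\tag{5}$$

For a linear clause, (5) gives $\Delta=0$. For a product clause it gives $L_k=\lambda\Delta$, and (3) gives $\beta F_k/\Lambda=\lambda X_j/8$. So the pair $(\alpha,\alpha')$ of Lemma 4 is the pair of the clause. It lies in $[1-\mu,1+\mu]^2$, because the bounds and all linear clauses hold. By Lemma 4, the product clause holds too. Together with (1), this proves claim 2 and one direction of claim 1.

**From a solution to a configuration.** Let $X$ be a solution. Define $\xi_j$, $F_k$ and $L_k$ by (1), (3) and (5), with $L_k=0$ on outer rungs. Choose each FACTS setting by Lemma 4, which also gives $L_k>0$ in each product network. These data determine the flows inside all rungs. They give $v_j=-4\xi_j$ on variable rungs and $v_k=4F_k-2L_k$ on clause rungs.

We must choose the frame angles so that all consumptions are nonnegative. Put $e_n=1$. For $k>n$, put $e_k=e_{k-1}$ if rung $k$ is a middle rung, and $e_k=e_{k-1}/2$ otherwise. Let $c_1=\dots=c_n=0$ and $c_{k+1}=c_k-e_k$ for $n\le k\le m$. For a number $\Gamma>0$, set
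$$\Theta(s)=\Theta(t)=\delta\Gamma c_{m+1},\qquad\Theta(w_k)=\Theta(u_k)-v_k,$$
$$\Theta(u_k)=\begin{cases}\delta\Gamma c_k-r_kF_k/2&\text{if $k$ is a middle rung,}\\ \delta\Gamma c_k&\text{otherwise.}\end{cases}$$
The first equation of (4) holds by construction, and the second follows from (5). Every other frame node is a load, and we let it consume its net inflow.

At $s$, at $t$ and at the ends of outer rungs, this inflow has the form $\delta(\Gamma\chi+\psi(X))$. The number $\chi$ and the linear form $\psi$ are independent of $\delta$ and $\Gamma$. We have $\chi>0$ at $s$ and $t$, since $c_{m+1}<c_k$ for all $k\le m$. At an end of outer rung $k$, (P1) gives
$$\chi\ge\tfrac45e_{k-1}-\tfrac43e_k=\tfrac2{15}e_{k-1}>0.$$
Fix $\Gamma$ so that all these inflows are positive for every $X$ within the bounds.

Let the *idle flow* be the power flow in which each $g_j$ sends $A_j$ to each of $u_j$ and $w_j$, and nothing flows outside the variable rungs. On every edge, our flow differs from the idle flow by at most $B\delta$. Here $B$ can be computed from the formulas above and the bounds on $X$. It is independent of $\delta$ and, by Lemma 2, of the settings.

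Let $\gamma$ be the least of the numbers
$$A_j/2,\qquad A_j-A_iH_{ij}\ \ (i\ne j),\qquad C_k/2,\qquad C_k-A_iH_{ik}\ \ (i\ne\pi(k)),$$
where $i,j\le n<k$. It is positive by (P2) and (P3). Choose $\delta$ so that $3B\delta<\gamma$ and all meter limits are positive. Then the ends of the variable rungs also have positive consumption, so we have a configuration generating $T$. The numbers $\Gamma,B,\gamma,\delta$ have polynomial bit length and are computed without knowing a solution. Hence the reduction is polynomial.

**Security.** Edges of capacity $T$ are safe by (F1). The remaining core edges are safe by Lemmas 3 and 4. This leaves the receivers and the edges at generators, which we call *critical*.

Suppose a series edge of variable rung $j$ fails. The edges at $g_j$ then carry 0 or $2A_j$. By (2) and (3), every receiver $k$ with $\pi(k)=j$ carries exactly $\pm C_k$. These flows are within capacity.

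For every other pair of a critical edge and a scenario, the idle dispatch leaves a margin of at least $\gamma$:

- If nothing fails, or the failed edge has no idle flow, then the edges at $g_j$ carry $A_j$ and the receivers carry 0.
- If a series edge of variable rung $i$ fails, then by $(*)$ the edges at $g_j$, for $j\ne i$, carry at most $A_j+A_iH_{ij}$. A receiver $k$ with $\pi(k)\ne i$ carries $A_iH_{ik}$ in absolute value.
- If an arm in variable rung $i$ fails, it carried $A_i/2$. By (F2), the flow on the series edges of that rung changes by a common amount $f$ with $|f|\le A_i/2$. The flow on rung $k\ne i$ changes by $|f|H_{ik}$ in absolute value. So the edges at $g_i$ carry at most $3A_i/2$, and receivers with $\pi(k)=i$ carry at most $C_k/2$. The bounds of the previous case cover all other critical edges.

By linearity and (F2), our flow differs from that of the idle dispatch by at most $2B\delta<\gamma$ in every scenario. So all critical edges are safe, and $\mathrm{SFF}(\mathcal N)=T$. ∎

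### Proof of Theorem 4

**Hardness.** Let $f(t)=t(1-t)$. For $b,t\in[0,1]$ we have
$$16f\Big(\frac{3b+t}4\Big)=f(t)+9f(b)+3(b+t-2bt),$$
$$\min(b+t,\,2-b-t)=b+t-2bt+2\min\big(bt,(1-b)(1-t)\big).$$
The last minimum is at most $f(b)$: use its first entry if $t\le1-b$, and its second otherwise. So every $z\le\min(b+t,2-b-t)$ satisfies
$$16f\Big(\frac{3b+t}4\Big)\ge f(t)+3z+3f(b).\tag{6}$$
Equality holds when $b\in\{0,1\}$ and $z$ is maximal.

In the system, $\alpha\alpha'=1+\zeta^2(K\omega-t_0^2)$. Given a solution, divide $K$ and all $b_i,t_i,z_i$ by $\omega$. Then all $b_i,t_i$ lie in $[0,1]$, and $K\le t_0^2$. The latter says $f(t_0)\le3\sum_i16^{-i}z_i$. Iterating (6) gives
$$f(t_0)\ge3\sum_i16^{-i}\big(z_i+f(b_i)\big).$$
Hence every $f(b_i)$ vanishes, and $b$ solves the subset sum instance.

Conversely, let $b\in\{0,1\}^n$ solve that instance. Define the $t_i$ by the recurrence and put $z_i=\min(b_i+t_i,2-b_i-t_i)$. Equality in (6) gives $K=t_0^2$. Multiply all these values by $\omega=2/(1-\zeta^2t_0^2)\in[2,3]$. The new values lie in $[0,3]$ and satisfy $\omega=2+\zeta^2K$ and $\alpha\alpha'=1$. Both $\alpha$ and $\alpha'$ are within $3\zeta^2+3\zeta\le\mu$ of 1. So the system is solvable.

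**Membership in NP.** For given settings of the $k$ devices, the secure dispatches generating at least $T$ form a polytope, by (F1). By Cramer's rule, the coefficients of its constraints are rational functions of the settings. Their denominators are determinants of reduced Laplacians, which are positive and can be cleared.

If the polytope is nonempty, it has a vertex. The certificate lists linearly independent constraints that determine this vertex. The verifier must decide whether, for some settings within the intervals, these constraints determine a unique point and that point satisfies all other constraints.

By Cramer's rule again, this is an existential sentence in $k$ real variables. For fixed $k$, it can be written down in polynomial time and has polynomial degree and bit size. Such sentences can be decided in polynomial time when the number of variables is fixed [11]. ∎
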